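# Asymptotic Solution of the Random Tree Model of Memory at Every Recall Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random tree model of narrative memory, a chunk that fails to split becomes a leaf. The known formula for the mean recall length omits this stopping rule, and the known scale-invariant law of compression ratios is derived at fixed recall depth. We solve the model with its stopping rule, for any fixed branching ratio, as the number of clauses $N$ tends to infinity. We prove that (1) uniformly in the depth, the mean recall length is the known formula times an explicit factor, with an error $O(1/\sqrt{\ln N})$ that cannot be improved, and (2) the scale-invariant law holds exactly up to a critical window of depths. At larger depths it gives way to a family of power laws that depend on the stopping rule. We also find the limiting recall length of a single tree at every depth.

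---

People who retell a long story replace whole passages by single sentences. Zhong et al. [1] explain this by storing the story in a random tree, of which only the top levels can be retrieved. Their main analytical result is a formula for the mean recall length, together with a scale-invariant limit for the number of clauses summarized by one sentence. It has two restrictions. It concerns an approximating process, called stars and bars (S&B), in which a chunk that fails to split tries again. In addition, the limit is taken at fixed depth.

Later work addresses one restriction at a time. The scaling function becomes lognormal if the depth is increased after the limit has been taken [2]. Sivan et al. [3] keep the stopping rule and obtain the entropy and node densities of the complete tree, with no depth cutoff. The S&B process is also an occupancy scheme on a multiplicative cascade. For such schemes Bertoin [4] and Iksanov and Mallein [5] proved strong laws at depths proportional to $\ln N$, with no stopping rule. The phase boundaries and the quantities $G$, $\sigma_\theta$ and $W$ below come from their theory. Related saddle-point formulas describe search trees [6] and PATRICIA tries [7], in which failed splits are skipped. Here we treat the stopping rule and the cutoff together, with error bounds that hold across the phase boundaries.

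The model of [1] is as follows. Fix $K\ge2$. The root, at level 1, contains $N$ clauses. A node of size $n$ is divided into $K$ ordered, possibly empty children, and all $Z_K(n)=\binom{n+K-1}{K-1}$ divisions are equally likely. A child is a leaf if its size is at most one or equals the size of its parent. Recall at depth $D\ge2$ discards the levels below $D$ and reports each nonempty leaf of what remains as one recall clause. The size of that leaf is its compression ratio.

Write $d=D-1$ and $L=\ln N$. Let $\mathcal C$ be the number of recall clauses and $C=C_d(N)$ its mean. Let $P(n)$ be the mean number of recall clauses of ratio $n$, divided by $C$. The approximation to $C$ in [1] is

$$B=B_d(N)=K^{d}\sum_{k=1}^N\binom Nk\frac{(-1)^{k+1}}{Z_K(k)^{d}}. \tag{1}$$

To correct it, define for $\theta>-1$

$$m(\theta)=\frac{K!}{\prod_{i=1}^{K-1}(\theta+i)},\qquad \mu(\theta)=\sum_{i=1}^{K-1}\frac1{\theta+i},\qquad v(\theta)=\sum_{i=1}^{K-1}\frac1{(\theta+i)^2}.$$

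The depth enters through the unique solution $\theta$ of

$$d\,\mu(\theta)=L \tag{2}$$

and through its truncation $\vartheta=\min(1,\max(0,\theta))$. The values $\theta=0$ and $\theta=1$ correspond to $d=L/H_{K-1}$ and $d=L/(H_K-1)$, where $H_k$ is the $k$th harmonic number.

A node of size $n$ fails to split with probability $q(n)$. On average it has $z(n)$ empty children and $1+\delta(n)$ nonempty ones, where

$$q(n)=\frac K{Z_K(n)},\qquad z(n)=\frac{K(K-1)}{n+K-1},\qquad \delta(n)=\frac{(K-1)(n-1)}{n+K-1}.$$

The effect of the stopping rule is captured by the solution of

$$\sum_{n'>n}\pi_\theta(n')\,\frac{KZ_{K-1}(n'-n)}{Z_K(n')}=m(\theta)\,\pi_\theta(n)\quad(n\ge1),\qquad \pi_\theta(n)\sim n^{-1-\theta}. \tag{3}$$

This solution exists, is unique and positive, and is given by a geometrically convergent series (SI Sec. C). At $\theta=1$, Eq. (3) is the backward recursion of [3]. Its S&B counterpart is $\sigma_\theta(n)=\Gamma(n-\theta)/n!$. Set $\Lambda(0)=1$ and

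$$\Lambda(\theta)=\frac{\sum_{n\ge2}\pi_\theta(n)\delta(n)}{\sum_{n\ge2}\sigma_\theta(n)\delta(n)},\qquad 0<\theta\le1. \tag{4}$$

In all the statements below, $K$ is fixed and $N\to\infty$.

**Theorem 1.** *The function $\Lambda$ is continuous on $[0,1]$, and $0<\Lambda<1$ on $(0,1]$. Uniformly over all $D\ge2$,*

$$C=\left[\Lambda(\vartheta)+O(L^{-1/2})\right]B. \tag{5}$$

*The error term cannot be replaced by $o(L^{-1/2})$.*

Thus Eq. (1) is asymptotically exact if and only if $\limsup d/L\le1/H_{K-1}$. For $K=2$,

$$\Lambda(\theta)=\frac{2}{\Gamma(2-\theta)\Gamma(3+\theta)}, \tag{6}$$

so Eq. (1) overestimates deep recall by a factor of three. For $K=4$ one has $0.80<\Lambda(1)<0.81$.

Away from the two boundaries there is a finer result. Let $G=N^\theta m(\theta)^d/\sqrt{2\pi d\,v(\theta)}$ and

$$a(\theta)=\frac{\alpha+\beta}{K-m(\theta)}+\frac{\beta}{m(\theta)-1},\qquad \alpha=\sum_{n\ge1}\pi_\theta(n)z(n),\quad \beta=\sum_{n\ge1}\pi_\theta(n)q(n).$$

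**Theorem 2.** *Uniformly for $\theta$ in compact subsets of $(-1,\infty)\setminus\{0,1\}$,*

$$C=R+a(\theta)\,G\,[1+O(1/L)],\qquad R=\begin{cases}K^d,&\theta<0,\\0,&0<\theta<1,\\C_\infty(N),&\theta>1,\end{cases} \tag{7}$$

*where $C_\infty(N)$ is the mean recall length without a cutoff. The amplitude $a(\theta)$ is positive in the middle range and negative in the other two.*

For $\theta$ in compact subsets of $(2,\infty)$, the stopping rule changes the exponent as well as the amplitude. The mean number $C_\infty-C$ of recall clauses lost to the cutoff is then smaller than its S&B value $N-B$ by a power of $N$. These statements are proved in SI Sec. D.

We turn to compression ratios. The scaling function $f(s)$ of [1] is the density of a product $Y_d$ of $d$ independent $\mathrm{Beta}(1,K-1)$ variables. It predicts the distribution $F(n)=\int_{(n-1)/N}^{n/N}f(s)\,ds$. For $0<\vartheta\le1$, define a second probability distribution on $n\ge1$ by

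$$\nu_\vartheta(n)\propto\pi_\vartheta(n)\,[m(\vartheta)-1+q(n)]. \tag{8}$$

**Theorem 3.** *(a) For any sequence of depths, $\sum_n|P(n)-F(n)|\to0$ if and only if*

$$(L-dH_{K-1})/\sqrt d\to+\infty.$$

*(b) For each $\epsilon>0$, uniformly over depths with $\theta\ge\epsilon$,*

$$\sum_n|P(n)-\nu_\vartheta(n)|=O(L^{-1/2}).$$

The limit $\nu_\vartheta(n)$ decays as $n^{-1-\vartheta}$ when $\vartheta<1$ and as $n^{-K-1}$ when $\vartheta=1$. In the latter case S&B puts all the mass at $n=1$ (SI Sec. E).

So far we have averaged over trees. To describe one tree, give the root of the infinite $K$-ary tree weight 1. Divide the weight $p_u$ of each node $u$ among its children, using independent proportions that are uniform on the simplex. Let each clause descend independently according to these weights, and then apply the stopping rule. This produces the model above. Let

$$W(\theta)=\lim_{k\to\infty}W_k(\theta),\qquad W_k(\theta)=m(\theta)^{-k}\sum_{u\text{ at level }k+1}p_u^\theta,$$

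be the limit of Biggins' martingale [8].

**Theorem 4.** *In this construction,*

$$\sup_{D\ge2}\ \mathbb E\,[\mathcal C/C-W(\vartheta)]^2\to0. \tag{9}$$

*If $\vartheta\to\vartheta_0>0$, the empirical distribution of compression ratios in one recall converges to $\nu_{\vartheta_0}$ in total variation, in probability.*

Here $W(0)=W(1)=1$. For $0<\theta<1$, $W(\theta)$ has mean one and

$$\mathbb EW(\theta)^2=\frac{(K-1)\,K!\,\Gamma(1+\theta)^2}{\Gamma(K+2\theta)\,[m(\theta)^2-m(2\theta)]}>1. \tag{10}$$

In the middle range, the relative length of a recall therefore stays random, although its distribution of compression ratios becomes deterministic (SI Sec. F).

**In summary**, the stopping rule has no leading-order effect on the recall length up to $d\approx L/H_{K-1}$. Beyond that depth it shortens recall by the factor $\Lambda(\vartheta)$ and leads to the distributions (8). These connect the scale-invariant regime of [1] with the complete tree of [3]. For $K=D=4$, the two boundaries lie at $N\approx245$ and $N\approx26$. Our results are asymptotic and we have not estimated the constants in the error terms, so we make no claim about the fit to data at such sizes.

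---

# Supplementary Information

The letters $A$ and $c$ denote positive constants that may change from line to line. They depend only on $K$ and on the stated parameter range. We write $x\asymp y$ for $cy\le x\le Ay$, $\|\cdot\|$ for the $\ell^1$ norm, and $x\cdot y=\sum_nx(n)y(n)$. Sums against $\delta$ run over $n\ge2$, since $\delta(1)=0$. Generation $j$ means level $j+1$.

### A. Random tree ensemble and exact identities

Define lower triangular matrices, indexed by the positive integers, by

$$S(N,n)=\frac{KZ_{K-1}(N-n)}{Z_K(N)}\quad(n\le N),\qquad Q=\operatorname{diag}(q),\qquad M=S-Q.$$

The entry $S(N,n)$ is the mean number of children of size $n$, and $Q$ is the diagonal of $S$. We have $S\mathbf 1=K-z=1+\delta$ and $S(N,n)\le z(N)\le A/N$.

Call a nonempty node *live* if sizes decrease strictly along the path from the root to it. Generation $j$ contains on average $M^j(N,n)$ live nodes of size $n$. A recall clause comes either from a live node of generation $d$ or from an earlier live node that fails to split. This includes single clauses, because $q(1)=1$. The mean number of recall clauses of ratio $n$ is therefore

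$$h_d(n)=M^d(N,n)+q(n)\sum_{j=0}^{d-1}M^j(N,n). \tag{S.1}$$

Regard $C_d$ and $B_d$ as column vectors indexed by $N$. Then $C_0=\mathbf 1$, $C_{d+1}=MC_d+q$ and $B_d=S^d\mathbf 1$. Hence

$$C_{j+1}-C_j=M^j\delta\le S^j\delta=B_{j+1}-B_j. \tag{S.2}$$

As in [3], we treat the stopping rule as a source term in the S&B recursion. Iterating $B_{j+1}-C_{j+1}=S(B_j-C_j)+Q(C_j-\mathbf 1)$ gives

$$B_d-C_d=\sum_{i=1}^{d-1}S^{d-1-i}Q\,(C_i-\mathbf 1). \tag{S.3}$$

A multinomial distribution whose probabilities are uniform on the simplex is uniform on weak compositions. This justifies the construction preceding Theorem 4. A weight in generation $j$ has the law of $Y_j$, and $K^j\mathbb EY_j^\theta=m(\theta)^j$. Consequently

$$S^j(N,n)=K^j\binom Nn\mathbb E\,Y_j^n(1-Y_j)^{N-n},\qquad B_j(N)=K^j\,\mathbb E[1-(1-Y_j)^N]. \tag{S.4}$$

The second formula expands to Eq. (1). It shows that $B_j$ is nondecreasing and concave in $N$, with $B_j(0)=0$. Since $1-(1-y)^N\le\min(1,Ny)$ and $0\le Ny-1+(1-y)^N\le\min(Ny,N^2y^2)$, it also gives

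$$B_j\le N^\tau m(\tau)^j\quad(0\le\tau\le1),\qquad 0\le N-B_j\le N^\tau m(\tau)^j\quad(1\le\tau\le2). \tag{S.5}$$

Finally, dividing one block of a partition into $k\ge2$ blocks changes the histogram of block sizes by $k+1\le3(k-1)$ in $\ell^1$. The S&B recall refines the true recall, and a deeper recall refines a shallower one. With Eq. (S.2), this yields

$$\|h_d-S^d(N,\cdot)\|\le3(B_d-C_d),\qquad \|h_d-h_j\|\le3(B_d-B_j)\quad(j\le d). \tag{S.6}$$

### B. Node sizes without the stopping rule

In Secs. B and C, $\theta$ is a free parameter in a compact subset of $(-1,\infty)$, not tied to Eq. (2), and $N\ge2$. We often omit $\theta$ from the notation. Put

$$G_j(\theta)=\frac{N^\theta m^j}{\sqrt{2\pi jv}},\qquad \xi_j=\frac{1+(L-j\mu)^2}{j},\qquad \ell(n)=\ln^2(n+1).$$

Considering $j\le2L/\mu$ and $j>2L/\mu$ separately shows that $\xi_j\ge c/L$ for all $j\ge1$.

**Lemma 1.** *Let $j,k\ge1$, $r=1+|j-k|$ and $n\ge\max(1,\theta+\frac14)$. Then $S^j(N,n)\le AG_j\sigma(n)$, and*

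$$S^k(N,n)=m^{k-j}G_j\left[\sigma(n)+O\!\left(r^4\xi_j\,n^{-1-\theta}\ell(n)\right)\right]. \tag{S.7}$$

**Proof:** In this range $\sigma(n)\asymp n^{-1-\theta}$. It suffices to treat $k=j$, because

$$G_k=m^{k-j}G_j\sqrt{j/k},\qquad j/k\le r,\qquad |\sqrt{j/k}-1|\le r^2/j,\qquad \xi_k\le Ar^3\xi_j. \tag{S.8}$$

For $n>N$ the left side of Eq. (S.7) vanishes, and the claim follows from $\xi_j\ell(n)\ge c$. Assume $n\le N$.

We use exponential tilting, as in [9]. Let $g_j$ be the density of $-\ln Y_j$ under the law reweighted by $K^jY_j^\theta/m^j$. Its Laplace transform is $[m(\theta+s)/m(\theta)]^j$. It is thus the density of a sum of $j$ independent steps, each a sum of independent exponentials with rates $\theta+1,\dots,\theta+K-1$. A step has mean $\mu$ and variance $v$. We claim that, for all real $y$,

$$g_j\le Aj^{-1/2},\qquad g_j(j\mu+y)=(2\pi jv)^{-1/2}+O\big((1+y^2)j^{-3/2}\big). \tag{S.9}$$

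For $j\le3$ this follows from $g_j\le\theta+1$. For $j\ge4$, let $\varphi$ be the characteristic function of a centered step and $\kappa_3$ its third cumulant. Then $|\varphi(t)|\le(1+ct^2)^{-1/2}$, and in a fixed neighborhood of zero

$$\varphi(t)^j=e^{-jvt^2/2}\left(1-\mathrm i j\kappa_3t^3/6\right)+O\big((jt^4+j^2t^6)e^{-cjt^2}\big).$$

Therefore $\int|\varphi|^j=O(j^{-1/2})$ and $\int\varphi^j=\sqrt{2\pi/(jv)}+O(j^{-3/2})$, while $\int t\varphi^j$ and $\int t^2|\varphi|^j$ are $O(j^{-3/2})$. Fourier inversion with $e^{-\mathrm ity}=1-\mathrm ity+O(t^2y^2)$ proves Eq. (S.9).

Let $X$ have the $\mathrm{Beta}(n-\theta,N-n+1)$ distribution. Equation (S.4) becomes

$$S^j(N,n)=m^j\,\frac{N!}{\Gamma(N+1-\theta)}\,\sigma(n)\,\mathbb E\,g_j(-\ln X).$$

The ratio of gamma functions is $N^\theta[1+O(1/N)]$, and $1/N\le A\xi_j$. With $\psi$ the digamma function, $\ln X$ has mean $\psi(n-\theta)-\psi(N+1-\theta)$ and variance at most $\psi'(n-\theta)$. Hence $\mathbb E(L+\ln X)^2\le A\ell(n)$. Inserting Eq. (S.9) proves both claims. ∎

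### C. Node sizes with the stopping rule

**Lemma 2.** *Equation (3) has a unique solution $\pi=\pi_\theta$, and it is positive. For all $j,k,n\ge1$, with $r=1+|j-k|$,*

$$M^k(N,n)=m^{k-j}G_j\left[\pi(n)+O\!\left(r^4\xi_j\,n^{-1-\theta}\ell(n)\right)\right]. \tag{S.10}$$

*For $0\le\theta\le\frac54$, also $|\partial_\theta\pi_\theta(n)|\le An^{-1-\theta}\ell(n)$.*

**Proof:** For $n>\theta$ and $0<y<1$, the negative binomial series gives

$$\sum_{n'\ge n}\sigma_\theta(n')\binom{n'}ny^n(1-y)^{n'-n}=\sigma_\theta(n)\,y^\theta.$$

By Eq. (S.4), $\sigma_\theta S=m(\theta)\sigma_\theta$ on these coordinates.

We first work on the coordinates $n\ge n_0=\max(1,\lceil\theta+\frac34\rceil)$. By triangularity they do not involve the smaller ones. Put $\theta'=\theta+\frac12$ and $\gamma=m(\theta')/m(\theta)\le1-c$. Since $q(n)\le A/n$, we have $\sigma\ell q\le A\sigma_{\theta'}$ pointwise. As $0\le M\le S$,

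$$(\sigma\ell)\,QM^i\le A(\gamma m)^i\sigma_{\theta'}. \tag{S.11}$$

In words, a failed split that occurs $i$ generations before the end has a relative weight that is geometrically small in $i$.

The identity $m\sigma-\sigma M=\sigma Q$ now lets us define, by telescoping,

$$\pi=\lim_{k\to\infty}m^{-k}\sigma M^k=\sigma-\sum_{i\ge0}m^{-i-1}\sigma QM^i. \tag{S.12}$$

Then $0\le\pi<\sigma$, and $\pi(n)=\sigma(n)[1+O(n^{-1/2})]$ by Eq. (S.11). Dominated convergence gives $\pi M=m\pi$, which is Eq. (3). Use that equation to define $\pi(n)$ for $n=n_0-1,\dots,1$ in turn. It also makes $\pi$ positive everywhere, since $\pi(n)>0$ for large $n$.

If $\Delta$ is the difference of two solutions, then $\Delta=o(\sigma)$ and $\Delta=m^{-k}\Delta M^k$. At coordinate $n\ge n_0$ the right side involves only $n'\ge n+k$. It is therefore at most $\sigma(n)\sup_{n'\ge n+k}|\Delta(n')|/\sigma(n')$ in absolute value. Letting $k\to\infty$ gives $\Delta(n)=0$, and Eq. (3) extends this to all $n$.

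By Eq. (S.8), it suffices to prove Eq. (S.10) for $k=j$. Let $n\ge n_0$. For $j=1$, use $M\le S$, Lemma 1 and $\xi_1\ge1$. For $j\ge2$, write

$$M^j=S^j-\sum_{i=0}^{j-2}S^{j-1-i}QM^i-QM^{j-1}$$

and apply Eq. (S.7) to each power of $S$. The main terms give $G_j$ times the series (S.12), truncated at $i=j-2$. The omitted part of the series is at most $A\gamma^j\sigma\le A\xi_j\sigma$. By Eq. (S.11), the errors in the sum total at most

$$AG_j\xi_j\sum_{i\ge0}(i+2)^4\gamma^i\,\sigma_{\theta'}(n).$$

The last term is $q(N)M^{j-1}(N,n)\le AG_j\sigma(n)/N$. All these errors are within the claimed bound.

If there is an $n<n_0$, then $\theta>\frac14$, and we use downward induction on $n$. The case $j=1$ follows from $M(N,n)\le K\le AG_1$. For $j\ge2$, insert the estimates already proved into

$$M^j(N,n)=\sum_{n'>n}M^{j-1}(N,n')M(n',n).$$

The main term is $G_j\pi(n)$ by Eq. (3). The errors are summable because $M(n',n)\le A/n'$.

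For the derivative bound, note that $n_0\le2$ when $\theta\le\frac54$, and that $|\partial_\theta\sigma|\le A\sigma\ell$ on $n\ge2$. Differentiating $m^{-i-1}$ produces a factor $O(i+1)$. Equation (S.11) thus dominates the differentiated series (S.12). The coordinate $n=1$ follows from Eq. (3). ∎

### D. Mean recall length

From now on $\theta$ solves Eq. (2). With this choice $G_d=G$ and $\xi_d=1/d$, and $d\asymp L$ when $\theta$ stays in a compact set.

**Proof of Theorem 2:** Suppose first that $\theta>0$, so that $\pi$ is summable. Summing Eq. (3) over $n$ and using $M\mathbf 1=K-z-q=1+\delta-q$ gives

$$\pi\cdot\mathbf 1=\frac{\alpha+\beta}{K-m},\qquad (m-1)\,\pi\cdot\mathbf 1+\beta=\pi\cdot\delta. \tag{S.13}$$

For $\theta\ne1$ it follows that $a=\pi\cdot\mathbf 1+\beta/(m-1)=\pi\cdot\delta/(m-1)$.

For $0<\theta<1$, insert Eq. (S.10) with $j=d$ into Eq. (S.1) and sum over $n$. Since $m>1$, the sum over generations converges geometrically, even with the factor $r^4$. Generation zero contributes at most $1=O(G/L)$. Thus $C=G[a+O(1/L)]$.

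For $\theta>1$ we have $m<1$, and the same estimate gives

$$C_\infty-C_d=\sum_{k\ge d}M^k\delta=G\left[\frac{\pi\cdot\delta}{1-m}+O(1/L)\right].$$

For $\theta<0$, iterate $K^{j+1}-C_{j+1}=M(K^j\mathbf 1-C_j)+K^j(z+q)-q$ to obtain

$$K^d-C_d=\sum_{k<d}M^k\big[K^{d-1-k}(z+q)-q\big]=G\left[\frac{\alpha+\beta}{m-K}-\frac\beta{m-1}+O(1/L)\right].$$

These sums converge because $m>K$ and $z+q=O(1/n)$. The term $k=0$ is $O(K^d/N)=O(G/L)$.

The formulas give the stated signs. They also bound $|a|$ away from zero on compact sets, since $\pi(n)\ge\sigma(n)/2$ for $n\ge A$. ∎

For the comparison at $\theta>2$, observe that

$$N-B\ge S^d(N,2)=\binom N2m(2)^d\,\mathbb E_2(1-Y_d)^{N-2},$$

where $\mathbb E_2$ refers to the law tilted with parameter 2. Since $d\mu(2)\ge(1+c)L$, this expectation tends to one by the law of large numbers. The function $\tau\mapsto\tau L+d\ln m(\tau)$ has second derivative $d\,v(\tau)$ and is minimal at $\theta$. Hence $N^2m(2)^d\ge N^cG$.

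**Proof of Theorem 1:** We treat three ranges of $\theta$.

*Range 1: $\theta\ge\epsilon$, for a fixed $\epsilon\in(0,\frac12]$.* We sum the increments from one generation to the next, each at its own saddle point. For real $t>0$ define

$$t\mu(\theta_t)=L,\qquad \Psi(t)=\theta_tL+t\ln m(\theta_t).$$

Then $\Psi'(t)=\ln m(\theta_t)$. On the interval $J=\{t:\epsilon/2\le\theta_t\le5/4\}$ we have $t\asymp L$, $\partial_t\theta_t\asymp1/L$ and $-\Psi''\asymp1/L$.

Let $t_*=\min(d,L/\mu(1))$, so that $\theta_{t_*}=\vartheta$. This point lies at distance at least $cL$ from the ends of $J$. Let $j_-$ and $j_+$ be the smallest and largest integers in $J$, and put

$$w_j=G_j(\theta_j),\qquad w_*=e^{\Psi(t_*)}/\sqrt L,\qquad \Sigma=\sum_{j_-\le j<\min(d,j_+)}w_j.$$

Set $s=\ln m(\vartheta)\in[0,\ln K]$ and $T=\min(1/s,\sqrt L)$. An index $j>t_*$ occurs in $\Sigma$ only if $s=0$. With $x=|j-t_*|$, Taylor's formula therefore gives

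$$c\,w_*e^{-sx-Ax^2/L}\le w_j\le A\,w_*e^{-sx-cx^2/L}.$$

It follows that $\Sigma\ge cTw_*$ and $\sum_jw_j(1+x)\le AT^2w_*$. Consequently

$$\sum_jw_j\left(|\theta_j-\vartheta|+1/L\right)\le A\Sigma/\sqrt L. \tag{S.14}$$

Write $\eta_\tau(n)=\pi_\tau(n)[m(\tau)-1+q(n)]$. By Eq. (S.1),

$$h_{j+1}(n)-h_j(n)=M^{j+1}(N,n)-[1-q(n)]M^j(N,n).$$

Lemmas 1 and 2 with parameter $\theta_j$ then give

$$\|h_{j+1}-h_j-w_j\eta_{\theta_j}\|\le Aw_j/L,\qquad B_{j+1}-B_j=w_j[\sigma_{\theta_j}\cdot\delta+O(1/L)].$$

The generations outside $J$ are negligible. Indeed, Eq. (S.5) gives $\|h_{j_-}\|\le B_{j_-}\le e^{\Psi(j_-)}$. If $d>j_+$, then Eqs. (S.5) and (S.6) give $\|h_d-h_{j_+}\|\le3(N-B_{j_+})\le3e^{\Psi(j_+)}$. Both bounds are $O(e^{-cL}\Sigma)$.

On $[\epsilon/2,5/4]$, the map $\tau\mapsto\eta_\tau$ is Lipschitz in $\ell^1$ by Lemma 2, and $\sigma_\tau\cdot\delta$ is Lipschitz too. Summing the increments and using Eq. (S.14),

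$$\|h_d/\Sigma-\eta_\vartheta\|=O(L^{-1/2}),\qquad B_d/\Sigma=\sigma_\vartheta\cdot\delta+O(L^{-1/2}). \tag{S.15}$$

By Eq. (S.13), $\eta_\vartheta\cdot\mathbf 1=\pi_\vartheta\cdot\delta$. This proves Eq. (5) in Range 1. The same estimates give $B_{d+1}-B_d\le Aw_*$, and so

$$(B_{d+1}-B_d)/B_d\le A/T. \tag{S.16}$$

*Range 2: $A_0/\sqrt L\le\theta\le\frac12$, for a large constant $A_0$.* By Eq. (S.5), $q(n)C_i(n)\le An^{-1/4}m(\frac34)^i$. For $\tau\in[-\frac18,\frac12]$, the ratio $m(\frac34)/m(\tau)$ is at most $1-c$, and $\sum_nn^{-5/4-\tau}\ell(n)\le A$. We can therefore sum the estimates of Lemma 1, with parameter $\tau$, in Eq. (S.3). The term $i=d-1$ contains no factor $S$ and is at most $AN^{-1/4}m(\frac34)^d\le AG_d(\tau)/d$. The upper bound in Lemma 1 yields

$$B_d-C_d\le AG_d(\tau)\qquad\text{for all }d\ge1\text{ and }\tau\in[-\tfrac18,\tfrac12]. \tag{S.17}$$

Taking $\tau=\theta$ and using Eq. (S.7) instead, we get

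$$B-C=G[\kappa+O(1/L)],\qquad \kappa=\sum_{i\ge1}m^{-i-1}\sigma Q(C_i-\mathbf 1)\le A.$$

Substituting $C_i-\mathbf 1=\sum_{k<i}M^k\delta$ and comparing with Eq. (S.12) shows that $\kappa=(\sigma-\pi)\cdot\delta/(m-1)$. For $0<\theta<1$,

$$\sigma\cdot\mathbf 1=\Gamma(1-\theta)/\theta,\qquad \sigma\cdot\delta=(m-1)\Gamma(1-\theta)/\theta. \tag{S.18}$$

Thus $\kappa=[1-\Lambda(\theta)]\Gamma(1-\theta)/\theta$. This identity and the bound on $\kappa$ hold on all of $(0,\frac12]$, so $1-\Lambda(\theta)=O(\theta)$.

Since $\sum_nn^{-1-\theta}\ell(n)\le A\theta^{-3}$, Lemma 1 also gives

$$B=G\,\frac{\Gamma(1-\theta)}\theta\left[1+O\!\left(\frac1{L\theta^2}\right)\right]. \tag{S.19}$$

Choose $A_0$ so that this relative error is at most $\frac12$. Dividing,

$$\frac{B-C}B=\left[1-\Lambda(\theta)+O\!\left(\frac\theta L\right)\right]\left[1+O\!\left(\frac1{L\theta^2}\right)\right]=1-\Lambda(\theta)+O\!\left(\frac1{L\theta}\right).$$

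The last error is $O(L^{-1/2})$.

*Range 3: $\theta\le A_0/\sqrt L$.* Here $d\le AL$ and $L\ge d\mu(0)-A\sqrt d$. Hence $\Pr(Y_d\ge1/N)\ge c$, by the central limit theorem for large $d$ and trivially for bounded $d$. Equation (S.4) gives $B\ge cK^d$.

Apply Eq. (S.17) with $\tau=-\frac18$ if $d/L$ is below a small constant, and with $\tau=0$ otherwise. In both cases $B-C\le AK^d/\sqrt L$. Since $1-\Lambda(\vartheta)=O(L^{-1/2})$, Eq. (5) follows.

*Properties of $\Lambda$ and sharpness.* For $0<\theta\le1$, the inequalities $0<\pi<\sigma$ on $n\ge2$ give $0<\Lambda<1$. Continuity follows from Lemma 2 and from $1-\Lambda(\theta)=O(\theta)$. Finally, take $d=\lfloor L/\mu(0)\rfloor$, so that $\vartheta=0$. One term of Eq. (S.3), and Lemma 1 with parameter zero, give

$$B-C\ge S^{d-2}(N,2)\,q(2)\delta(2)\ge cK^d/\sqrt L\ge cB/\sqrt L.\qquad ∎$$

#### Explicit values

For $K=2$, the sum in Eq. (3) telescopes with $\pi_\theta(n)=\Gamma(n+2)/\Gamma(n+3+\theta)$. This gives

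$$\alpha=\beta=\frac2{(1+\theta)\Gamma(3+\theta)},\qquad a(\theta)=\frac2{\theta(1-\theta)\Gamma(3+\theta)}.$$

Equations (S.13) and (S.18) give $\Lambda=\theta a/\Gamma(1-\theta)$ on $(0,1)$, which proves Eq. (6).

For any $K$ we have $\sigma_1\cdot\delta=H_K-1$. Equations (S.2) and (S.12) then give

$$1-\Lambda(1)=\frac1{H_K-1}\sum_{n\ge2}\frac{q(n)\,[C_\infty(n)-1]}{n(n-1)},$$

where $C_\infty=MC_\infty+q$ is computed recursively. For $K=4$ the terms with $n\le8$ sum to $0.20855\ldots$. Since $C_\infty(n)\le n$, the rest sum to at most $8/990$. Hence $0.80<\Lambda(1)<0.81$.

### E. Distribution of compression ratios

We first record the limits of the S&B distribution $P^B(n)=S^d(N,n)/B$. The middle case below is the Sibuya distribution, whose weights appear in [4].

**Lemma 3.** *Let $N,d\to\infty$ with $\vartheta\to\vartheta_0$. For each fixed $n\ge1$,*

$$P^B(n)\to\begin{cases}0,&\vartheta_0=0,\\ \vartheta_0\,\sigma_{\vartheta_0}(n)/\Gamma(1-\vartheta_0),&0<\vartheta_0<1,\\ \mathbf 1_{\{n=1\}},&\vartheta_0=1.\end{cases}$$

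*Moreover, if $k$ is fixed and $N'/N\to p\in(0,1)$, then*

$$C_{d-k}(N')/C_d(N)\to p^{\vartheta_0}m(\vartheta_0)^{-k}. \tag{S.20}$$

**Proof:** Let $\vartheta_0=0$. In Range 2, Lemma 1 and Eq. (S.19) give $P^B(n)\le A\theta$. In Range 3, Lemma 1 with parameter zero gives $P^B(n)\le A/\sqrt d$. The case $0<\vartheta_0<1$ follows from Eqs. (S.7) and (S.18). If $\vartheta_0=1$, Eq. (S.16) gives $P^B\cdot\delta\to0$, and $\delta(n)\ge\delta(2)>0$ for $n\ge2$.

Thus $P^B$ converges weakly on $\{1,2,\dots,\infty\}$. In all three cases,

$$B_{d+1}/B_d=1+P^B\cdot\delta\to m(\vartheta_0).$$

Now keep a uniformly chosen set of $N'$ clauses. A node of size $n$ stays nonempty with probability $1-\binom{N-n}{N'}/\binom N{N'}$. This probability is at least $1-(1-N'/N)^n$ and tends to $1-(1-p)^n$ for each $n$, so the convergence is uniform in $n$. Averaging over $P^B$ gives $B_d(N')/B_d(N)\to p^{\vartheta_0}$. In the middle case this uses the Sibuya generating function $1-(1-x)^{\vartheta_0}$.

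Replacing $d$ by $d-k$ or $N$ by $N'$ does not change the limit of $\vartheta$. The two ratio limits therefore prove Eq. (S.20) for $B$, and Theorem 1 transfers it to $C$. ∎

**Proof of Theorem 3:** Part (b) is Eq. (S.15) after normalization.

For (a), put $x=(L-dH_{K-1})/\sqrt d$ and suppose that $x\to+\infty$. Chebyshev's inequality gives $NY_d\to\infty$ in probability, so $B/K^d\to1$. Also $\vartheta=0$ eventually, so $C/B\to1$. By Eqs. (S.4) and (S.6), $P$ is within $o(1)$ in $\ell^1$ of the law of $\mathrm{Bin}(N,Y_d)$. On the other hand, $F$ is the law of $\lceil NY_d\rceil$.

The variable $-\ln Y_d$ has an exponential summand of rate one. We may therefore write $Y_d=UY'$, with $U$ uniform on $(0,1)$ and independent of $Y'$. Given $Y'=y$,

$$\Pr[\mathrm{Bin}(N,yU)=n]=\frac{\Pr[\mathrm{Bin}(N+1,y)>n]}{(N+1)y}.$$

Replacing the numerator by the indicator of $n<\lceil Ny\rceil$ changes it in $\ell^1$ by $\mathbb E|\mathrm{Bin}(N+1,y)-\lceil Ny\rceil|$. For $Ny\ge1$ this is at most $A\sqrt{Ny}$. The conditional law is thus within $A/\sqrt{Ny}$ of the uniform law on $\{1,\dots,\lceil Ny\rceil\}$, and so is the law of $\lceil NyU\rceil$. Since $NY'\ge NY_d\to\infty$ in probability, $\|P-F\|\to0$.

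Conversely, suppose that $x$ is bounded above along a subsequence. Pass to a further subsequence on which $\vartheta\to\vartheta_0$. Then $d\to\infty$, and $F(1)=\Pr(Y_d\le1/N)\ge c$ by the central limit theorem. If $\vartheta_0=0$, then Lemma 3, Theorem 1 and Eq. (S.6) give $P(1)\to0$. If $\vartheta_0>0$, then $F(1)\to1$ by the law of large numbers, whereas $P(1)\to\nu_{\vartheta_0}(1)<1$. In both cases $\|P-F\|$ stays away from zero. ∎

### F. Recall from a single tree

Let $\mathcal F_k$ be generated by the weights and sizes in generations $0,\dots,k$. The next lemma shows that these generations nearly determine the recall counts, whatever the depth.

**Lemma 4.** *Let $X$ count the recall clauses whose compression ratios lie in a given set, and let $\rho=1-1/(6K^2)$. For all $N\ge1$ and $0\le k\le d$,*

$$\mathbb E\big(X-\mathbb E[X\mid\mathcal F_k]\big)^2\le6K^4\rho^kB_d(N)^2.$$

**Proof:** We first show that, with squares taken pointwise,

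$$M(B_j^2)\le\rho B_{j+1}^2. \tag{S.21}$$

At $N=1$ the left side is zero. For $N\ge2$, put $b(n)=B_j(n)/B_j(N)$ and $t(n)=n/N$. Concavity gives $t\le b\le1$ on $n\le N$, and hence $b^2\le t^2+2(b-t)$. By Eq. (S.4), evaluated in row $N$,

$$St=1,\qquad S(t^2)=m(2)+\frac{1-m(2)}N\le\frac56.$$

Let $y=Sb=B_{j+1}(N)/B_j(N)\le K$. Then

$$S(b^2)\le\tfrac56+2(y-1)\le y^2-\tfrac16\le\rho y^2,$$

which proves Eq. (S.21).

Let $V_d(N)=\operatorname{Var}X$. Given the first split, the subtrees are independent, and the conditional mean of $X$ lies in $[0,KB_d]$. Thus $V_d\le MV_{d-1}+K^2B_d^2$, with $V_0=0$. Induction with Eq. (S.21) gives $V_d\le6K^4B_d^2$. The mean conditional variance given $\mathcal F_k$ is $M^kV_{d-k}$, and $k$ more applications of Eq. (S.21) finish the proof. ∎

**Proof of Theorem 4:** Independence of the splits gives

$$\mathbb E(W_{k+1}-W_k)^2=\operatorname{Var}(W_1)\left[m(2\theta)/m(\theta)^2\right]^k.$$

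The ratio in brackets is continuous and less than one on $[0,1]$. Hence $W_k(\theta)\to W(\theta)$ in mean square, uniformly on $[0,1]$. In particular $W$ has mean one and is continuous in mean square.

Decomposing at the root gives $W=m^{-1}\sum_{i=1}^Kp_i^\theta W^{(i)}$, with independent copies $W^{(i)}$. Thus $\Pr(W=0)$ equals its own $K$th power, which forces $W>0$ almost surely. Squaring the decomposition and using

$$\mathbb E\,p_1^\theta p_2^\theta=\Gamma(K)\Gamma(1+\theta)^2/\Gamma(K+2\theta)$$

gives Eq. (10). The inequality there is strict because $W_1$ is not constant for $0<\theta<1$.

To prove Eq. (9), it is enough to consider sequences on which $\vartheta\to\vartheta_0$ and $d$ is either constant or tends to infinity. If $d$ is constant, then $\mathcal C\le K^d$, with equality with probability tending to one. Since $\vartheta=0$ eventually, the claim follows.

Let $d\to\infty$ and fix $k$. The sizes $n_u$ in generation $k$ satisfy $n_u/N\to p_u\in(0,1)$ almost surely, so all these nodes are eventually live. By Eq. (S.20),

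$$\frac{\mathbb E[\mathcal C\mid\mathcal F_k]}{C}=\sum_u\frac{C_{d-k}(n_u)}{C_d(N)}\to W_k(\vartheta_0)$$

almost surely, where the equality holds for large $N$. The left side is at most $K^kB/C$, which is bounded by Theorem 1. The convergence therefore holds in mean square as well. By Lemma 4, the left side differs from $\mathcal C/C$ by at most $A\rho^k$ in mean square. Letting $k\to\infty$ proves Eq. (9).

Finally, let $\vartheta_0>0$, and let $X_n$ count the recall clauses of ratio $n$. By Theorem 3(b), the conditional mean contribution of the subtree at $u$ is $C_{d-k}(n_u)[\nu_{\vartheta_0}(n)+o(1)]$. The preceding argument gives $X_n/C\to\nu_{\vartheta_0}(n)W(\vartheta_0)$ in mean square. Since $W(\vartheta_0)>0$, we obtain $X_n/\mathcal C\to\nu_{\vartheta_0}(n)$ in probability for each $n$. The limit has total mass one, so the convergence holds in total variation. ∎
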